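# Necessary and sufficient conditions for cone compactness and applications to set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we determine when a set that is sequentially compact with respect to a closed convex pointed cone is compact with respect to that cone. In a normed space, this happens exactly when the set has the domination property. For a normal cone in a Banach space, we prove that there is a single obstruction: whenever compactness fails, the set contains a chain which, after a translation, spans an order copy of $C_0[0,\omega_1)$. Hence, the two notions agree for all normal cones of a Banach space if and only if the space has no subspace isomorphic to $C[0,\omega_1]$. Next, we show that an analogous statement for precompactness, taken over all closed convex cones, pointed or not, characterizes the Banach spaces with Corson's property (C). Finally, we consider set optimization problems with continuous compact-valued constraints and cone continuous objectives having cone sequentially compact values. We identify the pointed cones in Banach spaces for which the efficient value maps of all such problems are nonempty-valued and lower semicontinuous.

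**Keywords** Cone compactness · Cone sequential compactness · Domination property · Semicontinuity · Set optimization problems

**Mathematics Subject Classification** 49K40 · 90C31 · 46B40 · 46B26

## 1 Introduction

Vector and set optimization deal with decisions whose outcomes are compared by means of an ordering cone (Luc 1989; Göpfert et al. 2003; Khan et al. 2015). Most existence and stability theorems in this area need some compactness of the outcomes. Ordinary compactness of the values of the objective map is a common hypothesis (Xu and Li 2016; Anh et al. 2021), but it excludes even translates of the cone. Notions of compactness adapted to the order go back to Hartley (1978). The covering definition of Luc (1989), now the standard one, yields efficient points and the domination property. The latter is in turn the usual hypothesis for the lower semicontinuity of efficient values (Tanino and Sawaragi 1980; Penot and Sterna-Karwat 1986).

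Covers are less convenient than sequences, and so Durea and Florea (2024) introduced cone sequential compactness. Han (2025) used this notion to describe cone semicontinuity by sequences. Danh (2025) then adopted it in place of compactness to study approximate solution maps of set-valued equilibrium problems and set optimization problems. This raises a basic question: when is the sequential hypothesis really weaker than the covering one, and what is lost in that case?

Only partial answers are available. Durea and Florea (2024) proved that cone compact sets are cone sequentially compact, obtained the converse for separable sets, and asked whether separability is needed. Later, they found a counterexample in the space of bounded functions on $\mathbb R$ (Durea and Florea 2025). Han (2025) asked for further sufficient conditions. Recently, Han (2026) gave a Lindelöf condition, which in normed spaces is again separability, and left its relaxation open. For solid cones, he also obtained a domination property with respect to *weakly* efficient points.

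The aim of this article is to settle the question in normed spaces. For a closed convex pointed cone, possibly with empty interior, we prove the following.

- A cone sequentially compact set is cone compact if and only if it has the domination property (Theorem 1).
- For a normal cone in a Banach space, every counterexample contains an affine copy of one fixed chain in $C_0[0,\omega_1)$ (Theorem 2). Thus, the two notions agree for such a cone exactly when there is no order copy of that space (Theorem 3). They agree for all normal cones exactly when there is no isomorphic copy of $C[0,\omega_1]$ (Corollary 1).
- In Banach spaces with Corson's property (C), including all reflexive spaces, the two notions agree for every cone (Corollary 2). This follows from a characterization of property (C) by cone precompactness, in which nonpointed cones are also admitted (Theorem 4).
- In Banach spaces, the same obstruction and the failure of normality are the only reasons why efficient values can fail to be lower semicontinuous under the continuity and compactness hypotheses of Sect. 5 (Theorem 5).

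Section 2 collects definitions and auxiliary facts. Section 3 contains the results on cone compactness, and Sect. 4 those on precompactness. Set optimization and set-valued equilibrium problems are treated in Sect. 5.

## 2 Preliminaries

Let $\mathbb Y$ be a real normed space with closed unit ball $\mathbb B$, and let $\mathcal C\subset\mathbb Y$ be a closed convex cone. All cones are closed and convex, and they are pointed unless otherwise stated. We write $a\le b$ if $b-a\in\mathcal C$. The cone is *solid* if it has an interior point. It is *normal* if, for some $\kappa>0$, $0\le u\le v$ implies $\|u\|\le\kappa\|v\|$. We set
$$\rho(a,b):=\operatorname{dist}(b-a,\mathcal C),\qquad \|z\|_{\mathcal C}:=\max\{\rho(0,z),\rho(z,0)\}.$$
The function $\rho$ is convex and continuous, and
$$\rho(a,c)\le\rho(a,b)+\rho(b,c),\qquad \rho(a,b)=0\iff a\le b .$$

Let $P:=\{f\in\mathbb Y^*\mid \|f\|\le1,\ f\ge0\text{ on }\mathcal C\}$. This weak* compact set consists of the linear minorants of the sublinear function $\rho(\cdot,0)$. Hence, by the Hahn–Banach theorem,
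$$\rho(a,b)=\max_{f\in P}f(a-b),\qquad \|z\|_{\mathcal C}=\max_{f\in P}|f(z)|\le\|z\|. \tag{1}$$
These facts do not need pointedness. For a pointed cone, $\|\cdot\|_{\mathcal C}$ is a norm. For a normal cone it is equivalent to $\|\cdot\|$. Indeed, if $\|z\|_{\mathcal C}<r$, then $u\le z\le v$ with $\|u\|,\|v\|<r$, and so $\|z\|\le(2\kappa+1)r$.

We call a set *$\mathcal C$-open* if it has the form $U+\mathcal C$ with $U$ open. Together with each of its points $a$, such a set contains $\{b\mid\rho(a,b)<r\}$ for some $r>0$. In particular, it is open for $\|\cdot\|_{\mathcal C}$.

**Definition 1** (See Luc 1989; Durea and Florea 2024) A nonempty set $D\subset\mathbb Y$ is said to be

(a) *$\mathcal C$-compact* if every cover of $D$ by $\mathcal C$-open sets has a finite subcover;

(b) *$\mathcal C$-sequentially compact* if for every $\{d_n\}\subset D$ there is $\{c_n\}\subset\mathcal C$ such that a subsequence of $\{d_n-c_n\}$ converges to a point of $D$.

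Condition (b) says that $\rho(d,d_{n_k})\to0$ for some $d\in D$ and some subsequence.

**Definition 2** (See Luc 1989) The set of *efficient points* of $D$ is
$$\operatorname{Min}D:=\{m\in D\mid D\cap(m-\mathcal C)=\{m\}\}.$$
The set $D$ has the *domination property* if $D\subset\operatorname{Min}D+\mathcal C$.

**Lemma 1** (See Luc 1989; Durea and Florea 2024; Han 2025)

(a) *If $D$ is $\mathcal C$-sequentially compact, then $D+\mathcal C$ is closed, every countable cover of $D$ by $\mathcal C$-open sets has a finite subcover, and every countable chain in $D$ has a lower bound in $D$.*

(b) *If $D$ is $\mathcal C$-compact, then it is $\mathcal C$-sequentially compact and has the domination property.*

*Proof* (a) Let $d_n\le z_n\to z$ with $d_n\in D$. If $\rho(d,d_{n_k})\to0$, then $\rho(d,z)=0$. Thus $D+\mathcal C$ is closed.

If a $\mathcal C$-open cover $\{V_n\}$ has no finite subcover, choose $d_n\in D\setminus(V_1\cup\dots\cup V_n)$. Then $\rho(d,d_{n_k})\to0$ for some $d$ in some $V_j$. Hence $d_{n_k}\in V_j$ for large $k$, a contradiction.

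If a chain $A\subset D$ has no lower bound in $D$, the $\mathcal C$-open sets $\mathbb Y\setminus(a-\mathcal C)$, $a\in A$, cover $D$ and have no finite subcover. So $A$ is uncountable.

(b) The first assertion is (Durea and Florea 2024, Theorem 2.7). By the last argument, every chain in $D$ has a lower bound in $D$, and Zorn's lemma applies. □

**Definition 3** (See Göpfert et al. 2003) Let $Q$ be a set-valued map from a metric space to $\mathbb Y$. It is *$\mathcal C$-usc* at $x_0$ if, for every open $V\supset Q(x_0)$, one has $Q(x)\subset V+\mathcal C$ for $x$ near $x_0$. It is *$\mathcal C$-lsc* at $x_0$ if, for every open $V$ meeting $Q(x_0)$, the set $Q(x)$ meets $V-\mathcal C$ for $x$ near $x_0$. It is *$\mathcal C$-continuous* if it has both properties. The cone $\{0\}$ gives the usual notions of usc, lsc and continuous maps.

**Lemma 2** (See (Han 2025, Theorems 3.1 and 3.2)) *Let $Q$ have nonempty values, and let $x_n\to x_0$.*

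(a) *If $Q$ is $\mathcal C$-usc at $x_0$, $Q(x_0)$ is $\mathcal C$-sequentially compact and $z_n\in Q(x_n)$, then $\rho(z,z_{n_k})\to0$ for some $z\in Q(x_0)$ and some subsequence.*

(b) *If $Q$ is $\mathcal C$-lsc at $x_0$ and $z\in Q(x_0)$, then there are $z_n\in Q(x_n)$ with $\rho(z_n,z)\to0$.*

Let $\omega_1$ be the first uncountable ordinal. A monotone function from $\omega_1$ to $\mathbb R$ is eventually constant, because $\mathbb R$ contains no uncountable family of disjoint open intervals. A subset of $\omega_1$ is *stationary* if it meets every closed unbounded set.

**Lemma 3** (See (Jech 2003, Chapter 8))

(a) *If a countable union of subsets of $\omega_1$ is stationary, then so is one of them.*

(b) (Fodor) *If $S$ is stationary and $h(\alpha)<\alpha$ for all $\alpha\in S$, then $h$ is constant on an unbounded subset of $S$.*

We give $[0,\omega_1]$ the order topology and put
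$$C_0[0,\omega_1):=\{s\in C[0,\omega_1]\mid s(\omega_1)=0\},$$
with the supremum norm and the pointwise order. As a Banach space, it is isomorphic to $C[0,\omega_1]$. For $\alpha<\omega_1$, let $\chi_\alpha$ be the characteristic function of $[0,\alpha]$. These functions are linearly independent, and their linear span $\mathcal S$ is a dense sublattice of $C_0[0,\omega_1)$.

**Definition 4** We say that $(\mathbb Y,\mathcal C)$ *contains an order copy of $C_0[0,\omega_1)$* if there is a linear isomorphic embedding $J:C_0[0,\omega_1)\to\mathbb Y$ such that $Js\in\mathcal C$ if and only if $s\ge0$.

## 3 Cone compactness of cone sequentially compact sets

We first show that, near an efficient point, one of the two distances $\rho(z,m)$ and $\rho(m,z)$ controls the other.

**Lemma 4** *Let $D$ be $\mathcal C$-sequentially compact, $m\in\operatorname{Min}D$ and $\varepsilon>0$. Then, there is $r>0$ such that*
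$$z\in D+\mathcal C,\quad \rho(z,m)<r\quad\Longrightarrow\quad\rho(m,z)<\varepsilon. \tag{2}$$

*Proof* Otherwise, there are $d_n\in D$ and $z_n\ge d_n$ with $\rho(z_n,m)\to0$ and $\rho(m,z_n)\ge\varepsilon$. Along a subsequence, $\rho(d,z_n)\le\rho(d,d_n)\to0$ for some $d\in D$. The triangle inequality gives $d\le m$, and so $d=m$. This contradicts $\rho(m,z_n)\ge\varepsilon$. □

**Theorem 1** *Assume that $D$ is $\mathcal C$-sequentially compact. Then, $\operatorname{Min}D$ is separable for $\|\cdot\|_{\mathcal C}$, and the following statements are equivalent:*

(a) *$D$ is $\mathcal C$-compact;*

(b) *$D$ has the domination property;*

(c) *$D\subset A+\mathcal C$ for some $A\subset D$ which is separable for $\|\cdot\|_{\mathcal C}$.*

*If $\mathbb Y$ is a Banach space and $\mathcal C$ is normal, then $\operatorname{Min}D$ is a (possibly empty) Polish space in the norm topology.*

*Proof* Suppose that $\operatorname{Min}D$ is not separable for $\|\cdot\|_{\mathcal C}$. Then, for some $\varepsilon>0$, it contains uncountably many points at mutual distances at least $2\varepsilon$. By Lemma 4, a single $r\in\,]0,\varepsilon[$ satisfies (2) for a sequence $\{m_n\}$ of distinct such points. Passing to a subsequence, we find $d\in D$ with $\rho(d,m_n)<r$ for all $n$. By (2), $\|m_n-d\|_{\mathcal C}<\varepsilon$. Hence $\|m_1-m_2\|_{\mathcal C}<2\varepsilon$, a contradiction.

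Thus (b) implies (c), while (a) implies (b) by Lemma 1(b). Assume (c), and consider a $\mathcal C$-open cover of $D$. Since $A$ is Lindelöf for $\|\cdot\|_{\mathcal C}$, countably many members cover $A$. They also cover $A+\mathcal C\supset D$. Lemma 1(a) now gives (a).

For the last assertion, the two norms are equivalent and $D+\mathcal C$ is closed. It therefore suffices to show that $\operatorname{Min}D$ is a $G_\delta$ subset of $D+\mathcal C$. Let $G_k$ be the set of $x\in D+\mathcal C$ for which there are $r>0$ and $\theta<1/k$ such that
$$z\in D+\mathcal C,\quad\rho(z,x)<r\quad\Longrightarrow\quad\rho(x,z)\le\theta .$$
By the triangle inequality, $G_k$ is relatively open. By Lemma 4, it contains $\operatorname{Min}D$. Conversely, let $x\in\bigcap_kG_k$. Every $z\in D$ with $z\le x$ satisfies $\rho(x,z)=0$, and so equals $x$. Since such a point $z$ exists, $x\in\operatorname{Min}D$. □

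**Remark 1** Condition (c) with $A=D$ contains (Durea and Florea 2024, Theorem 2.11). Theorem 1 also answers the question in (Han 2026, Remark 3.3) for normed spaces. The implication (b)$\Rightarrow$(a) is closely related to the classical compactness theorem for countably compact quasi-metric spaces, which goes back to Niemytzki (1927); see also Fletcher and Lindgren (1982). The connection is that $\rho$ is a quasi-metric on $\operatorname{Min}D$.

The next example shows that the last assertion of Theorem 1 cannot be improved.

**Example 1** Let $M$ be a nonempty Polish space. Embed it as a dense $G_\delta$ set in a compact metric space $(H,d_H)$, and write $H\setminus M=\bigcup_nH_n$ with $H_n$ closed. Let $N_n\subset M$ be a finite set that is $1/n$-dense in $H$. Put $p\preceq h$ if $p=h$, or if for some $n$ one has $p\in N_n$, $h\in H_n$ and $d_H(p,h)\le1/n$.

This is a closed partial order whose set of minimal points is $M$. A closed partial order on a compact Hausdorff space is determined by the continuous increasing functions into $[0,1]$ (Nachbin 1965). If $\{\varphi_k\}$ is uniformly dense among these functions, then $h\mapsto(2^{-k}\varphi_k(h))_k$ is a homeomorphic order embedding into $(\ell_2,\ell_2^+)$. Thus $M$ is homeomorphic to the efficient set of a compact subset of $\ell_2$.

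We now present the main result, which describes the sets that fail the conditions of Theorem 1.

**Theorem 2** *Assume that $D$ is $\mathcal C$-sequentially compact but not $\mathcal C$-compact. Then, there are $d\in D$, a linear map $J:\mathcal S\to\mathbb Y$ and constants $\delta,M>0$ such that*

(a) *$d-J\chi_\xi\in D$ for all $\xi<\omega_1$;*

(b) *$\delta\|s\|_\infty\le\|Js\|_{\mathcal C}\le M\|s\|_\infty$ for all $s\in\mathcal S$;*

(c) *$Js\in\mathcal C$ if and only if $s\ge0$.*

*If $\mathbb Y$ is a Banach space and $\mathcal C$ is normal, then $J$ extends to an embedding of $C_0[0,\omega_1)$ as in Definition 4.*

*Proof* ⋄ *A long chain in $D$.* By Theorem 1, there is $d_0\in D$ with no efficient point below it. We construct a strictly decreasing family $\{d_\alpha\}_{\alpha<\omega_1}$ in $D$. At a stage $\alpha>0$, the points already chosen have a lower bound in $D$ by Lemma 1(a). This bound is not efficient, and we take $d_\alpha\in D$ strictly below it.

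For every $f\in P$, the function $\alpha\mapsto f(d_\alpha)$ is nonincreasing, hence eventually constant. By (1), the function $\alpha\mapsto\rho(d_0,d_\alpha)$ is nondecreasing, hence bounded by some $M>0$.

⋄ *Functionals that are almost constant before a jump.* For $0<\alpha<\omega_1$, pointedness and (1) give $f_\alpha\in P$ with $f_\alpha(d_\alpha-d_{\alpha+1})>0$. By Lemma 3(a), there are $\delta>0$ and a stationary set $S$ of nonzero ordinals such that
$$f_\alpha(d_\alpha-d_{\alpha+1})\ge\delta\quad\forall\alpha\in S. \tag{3}$$
For $\alpha\in S$ and $n\ge1$, choose $h_n(\alpha)<\alpha$ with
$$f_\alpha(d_{h_n(\alpha)})\le\inf_{\beta<\alpha}f_\alpha(d_\beta)+\frac1n .$$
The infimum is finite, being at least $f_\alpha(d_\alpha)$. By Lemma 3(b), $h_n$ takes a constant value $\beta_n$ on an unbounded set $S_n\subset S$. Put $\beta^*:=\sup_n\beta_n<\omega_1$ and $d:=d_{\beta^*}$. Then,
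$$0\le f_\alpha(d-d_\beta)\le\frac1n\quad\text{whenever }\alpha\in S_n\text{ and }\beta^*\le\beta<\alpha. \tag{4}$$

⋄ *Exact coordinate functionals.* We define a strictly increasing family of countable ordinals $\gamma_\xi>\beta^*$, $\xi<\omega_1$, and functionals $g_\xi\in P$. Suppose that $\gamma_\zeta$ is defined for all $\zeta<\xi$. For every $n$, take $\alpha_n\in S_n$ greater than $\beta^*$ and all these $\gamma_\zeta$. Choose $\gamma_\xi\ge\sup_n(\alpha_n+1)$ so large that
$$f_{\alpha_n}(d_\beta)=f_{\alpha_n}(d_{\gamma_\xi})\quad\forall\beta\ge\gamma_\xi,\ \forall n. \tag{5}$$
Let $g_\xi$ be a weak* cluster point of $\{f_{\alpha_n}\}$.

Put $u_\zeta:=d-d_{\gamma_\zeta}$ for $\zeta<\omega_1$. If $\zeta<\xi$, then (4) gives $g_\xi(u_\zeta)=0$. If $\zeta\ge\xi$, then (5) gives $g_\xi(u_\zeta)=g_\xi(u_\xi)=:t_\xi$. Since $u_\xi\ge d_{\alpha_n}-d_{\alpha_n+1}$ for every $n$, (3) yields $t_\xi\ge\delta$.

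Define $J$ by $J\chi_\zeta:=u_\zeta$ and linearity. Then (a) holds, and
$$g_\xi(Js)=t_\xi\,s(\xi)\quad\forall s\in\mathcal S,\ \forall\xi<\omega_1. \tag{6}$$
By (1), this proves the first inequality in (b). It also shows that $Js\in\mathcal C$ implies $s\ge0$.

⋄ *The remaining assertions.* Let $s$ be a linear combination of $\chi_{\zeta_1},\dots,\chi_{\zeta_k}$ with $\zeta_1<\dots<\zeta_k$. Then,
$$Js=s(\zeta_1)u_{\zeta_1}+\sum_{i=2}^ks(\zeta_i)(u_{\zeta_i}-u_{\zeta_{i-1}}).$$
The vector $u_{\zeta_1}$ and all the differences belong to $\mathcal C$. Hence $s\ge0$ implies $Js\in\mathcal C$. Moreover, for every $f\in P$,
$$|f(Js)|\le\|s\|_\infty f(u_{\zeta_k})\le M\|s\|_\infty .$$
This completes the proof of (b) and (c).

Finally, let $\mathbb Y$ be complete and $\mathcal C$ normal. By (b), $J$ extends to an isomorphic embedding of $C_0[0,\omega_1)$. The extension is positive because $\mathcal S$ is a dense sublattice and $\mathcal C$ is closed. It still satisfies (6), and so $Js\in\mathcal C$ implies $s\ge0$. □

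We call $\mathcal C$ *sequentially determined* if every $\mathcal C$-sequentially compact subset of $\mathbb Y$ is $\mathcal C$-compact.

**Theorem 3** *The following statements are equivalent:*

(a) *$\mathcal C$ is sequentially determined;*

(b) *every $\mathcal C$-sequentially compact set has an efficient point;*

(c) *$\mathbb Y$ contains no strictly decreasing family indexed by $\omega_1$.*

*If $\mathbb Y$ is a Banach space and $\mathcal C$ is normal, they are also equivalent to*

(d) *$(\mathbb Y,\mathcal C)$ contains no order copy of $C_0[0,\omega_1)$.*

*Proof* Lemma 1(b) shows that (a) implies (b). In a strictly decreasing family indexed by $\omega_1$, every sequence has a lower bound belonging to the family. Such a family is therefore $\mathcal C$-sequentially compact, and it has no efficient point. So (b) implies (c).

For a map $J$ as in Theorem 2 or Definition 4, the family $\{-J\chi_\xi\}$ is strictly decreasing. Hence (c) implies both (a) and (d). Under the additional assumptions, (d) implies (a) by the last part of Theorem 2. □

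**Corollary 1** *Assume that $\mathbb Y$ is a Banach space. Then, the following statements are equivalent:*

(a) *every normal cone in $\mathbb Y$ is sequentially determined;*

(b) *every solid normal cone in $\mathbb Y$ is sequentially determined;*

(c) *$\mathbb Y$ has no subspace isomorphic to $C[0,\omega_1]$.*

*Proof* Theorem 3 gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial. Suppose that (c) fails. Take a linear map $J:C[0,\omega_1]\to\mathbb Y$ with $\|s\|_\infty/L\le\|Js\|\le\|s\|_\infty$, and put $e:=J1$. Let
$$G:=\{g\in\mathbb Y^*\mid\|g\|\le2L+1,\ g\circ J\text{ is positive},\ g(e)\ge1\},$$
and let $\mathcal C:=\{z\mid g(z)\ge0\ \forall g\in G\}$. Then $e\in\operatorname{int}\mathcal C$, and $J$ maps nonnegative functions into $\mathcal C$.

Let $\|f\|\le1$. The measure $\mu:=f\circ J$ has norm at most one, so there is a positive measure $\nu\ge|\mu|$ of mass $2$. By the Hahn–Banach theorem, $\nu=g\circ J$ for some $g$ with $\|g\|\le2L$. Then $g\pm f\in G$. Consequently, $0\le u\le v$ implies
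$$2f(u)=(g+f)(u)-(g-f)(u)\le(g+f)(v)\le(2L+1)\|v\| .$$
Thus $\mathcal C$ is normal, and hence pointed. The family $\{-J\chi_\xi\}$ is strictly decreasing, so (b) fails by Theorem 3. □

**Remark 2** Countability conditions on chains, like Theorem 3(c), were used by Gajek and Zagrodny (1992) to obtain maximal points. Theorem 2 may be viewed as an uncountable counterpart of a familiar consequence of Bessaga and Pełczyński (1958): for a normal cone in a Banach space, a bounded monotone sequence that does not converge produces a copy of $c_0$.

**Example 2** (a) No space $L^1(\mu)$ contains $c_0$. The points of $\ell_\infty$ are separated by countably many functionals, while those of $C[0,\omega_1]$ are not. By Corollary 1, all normal cones in $L^1(\mu)$ and in $\ell_\infty$ are sequentially determined.

(b) Normality cannot be dropped from Corollary 1. In $\ell_1(\omega_1)$, the cone
$$\mathcal C=\Big\{z\ \Big|\ \sum_{\beta\ge\alpha}z_\beta\ge0\ \ \forall\alpha<\omega_1\Big\}$$
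is closed and pointed, and the negatives of the unit vectors form a strictly decreasing family.

(c) A metric space $T$ is separable if and only if every well-ordered chain of continuous real functions on $T$ is countable (Elekes and Kunen 2003, Corollary 1.4). Composition with $\arctan$ makes such functions bounded. Hence, the usual cone of $C_b(T)$ is sequentially determined exactly when $T$ is separable.

## 4 Cone precompactness and property (C)

To handle cones that are not normal, we study an approximate form of the same question. Up to and including Remark 3, the cones in this section need not be pointed. We call $N$ an *$r$-net* for $A$ if for every $a\in A$ there is $z\in N$ with $\rho(z,a)\le r$.

**Definition 5** A set $D\subset\mathbb Y$ is *$\mathcal C$-precompact* if, for every $\varepsilon>0$, it has a finite $\varepsilon$-net contained in $D$. It is *countably $\mathcal C$-precompact* if, for every $\varepsilon>0$, each countable subset of $D$ has a finite $\varepsilon$-net contained in $D$.

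For $\mathcal C=\{0\}$, both notions reduce to total boundedness.

**Definition 6** (See Corson 1961; Pol 1980) A Banach space has *property (C)* if a family of closed convex sets has nonempty intersection whenever all its countable subfamilies do.

All weakly compactly generated spaces, and in particular all reflexive spaces, have property (C) (Fabian et al. 2011).

**Theorem 4** *Assume that $\mathbb Y$ is a Banach space. Then, $\mathbb Y$ has property* (C) *if and only if, for every closed convex cone $\mathcal C\subset\mathbb Y$, pointed or not, every countably $\mathcal C$-precompact set is $\mathcal C$-precompact.*

*Proof* ⋄ *Property* (C) *is sufficient.* Suppose that $D$ is countably $\mathcal C$-precompact but contains no finite $5\varepsilon$-net for itself. We build increasing countable sets $E_\alpha\subset D$, $\alpha<\omega_1$, starting from a singleton and taking unions at limit stages. Given $E_\alpha$, choose a finite $\varepsilon$-net $N_\alpha\subset D$ for it. Choose also $x_\alpha\in D$ with $\rho(z,x_\alpha)>5\varepsilon$ for all $z\in N_\alpha$, and put $E_{\alpha+1}:=E_\alpha\cup N_\alpha\cup\{x_\alpha\}$. Then,
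$$\rho(a,x_\alpha)>4\varepsilon\quad\forall a\in E_\alpha. \tag{7}$$
Moreover, every countable subset of $E:=\bigcup_\alpha E_\alpha$ has a finite $\varepsilon$-net in $E$.

We claim that for every family $\{y_\alpha\}_{\alpha<\omega_1}\subset E$ there is an uncountable $\Gamma\subset\omega_1$ such that each countable subset of $\{y_\alpha\mid\alpha\in\Gamma\}$ has a one-point $2\varepsilon$-net in $E$.

Indeed, the least size of an $\varepsilon$-net in $E$ for $\{y_\alpha\mid\alpha<\beta\}$ is nondecreasing in $\beta$, hence bounded by some integer $k$. Let $e_{\beta,1},\dots,e_{\beta,k}$ be such a net, with repetitions allowed. Let $\mathcal U$ be an ultrafilter on $\omega_1$ containing all final segments. For each $\alpha$, there is $i\le k$ such that
$$\{\beta\mid\rho(e_{\beta,i},y_\alpha)\le\varepsilon\}\in\mathcal U .$$
One index $i$ works for all $\alpha$ in an uncountable set $\Gamma$. Thus every finite subset of $\{y_\alpha\mid\alpha\in\Gamma\}$ has a one-point $\varepsilon$-net in $E$. Write a countable subset as an increasing union of finite sets, with one-point nets $\{e_n\}$. The points $e_n$ have a finite $\varepsilon$-net in $E$, so some $e\in E$ satisfies $\rho(e,e_n)\le\varepsilon$ for infinitely many $n$. This point proves the claim.

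Applying the claim to $\{x_\alpha\}$, we get an uncountable set $\Gamma$ and points $z_\beta\in E$, $\beta<\omega_1$, with
$$\rho(z_\beta,x_\alpha)\le2\varepsilon\quad\text{whenever }\alpha\in\Gamma\text{ and }\alpha<\beta .$$
Applying it to $\{z_\beta\}$, we get an uncountable set $\Gamma'$. By property (C), there exists
$$z\in\bigcap_{\alpha<\omega_1}\operatorname{cl}\operatorname{conv}\{z_\beta\mid\beta\in\Gamma',\ \beta>\alpha\}.$$
Since $\rho$ is convex and continuous, $\rho(z,x_\alpha)\le2\varepsilon$ for all $\alpha\in\Gamma$. Also, $z$ lies in the closed convex hull of countably many $z_\beta$ with $\beta\in\Gamma'$. Hence $\rho(a,z)\le2\varepsilon$ for some $a\in E$. Therefore $\rho(a,x_\alpha)\le4\varepsilon$ for all $\alpha\in\Gamma$, which contradicts (7) for large $\alpha$.

⋄ *A family of convex sets away from separable subspaces.* Assume now that property (C) fails. Call a family $\mathcal A$ of nonempty closed convex sets *free* if it is closed under countable intersections and $\bigcap\mathcal A=\emptyset$. Free families exist by assumption. Put
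$$\theta(\mathcal A):=\inf_Z\ \sup_{A\in\mathcal A}\operatorname{dist}(Z,A),$$
where $Z$ runs over the separable closed subspaces and $\operatorname{dist}(Z,A)=\inf\{\|z-a\|\mid z\in Z,\ a\in A\}$. Each supremum is attained at the intersection of a maximizing sequence, and is therefore finite. The infimum is attained at the closed span of a minimizing sequence.

We show that $\theta(\mathcal A)>0$ for some free family. Suppose not. Let $\mathcal A$ be free, let $Z$ attain the infimum, and let $r>0$. The closed sets $\{z\in Z\mid\operatorname{dist}(z,A)\le r\}$, $A\in\mathcal A$, have the countable intersection property. As $Z$ is Lindelöf, they have a common point.

Starting from a free family $\mathcal A_0$, we can thus choose points $p_n$ and free families $\mathcal A_n$ with
$$\operatorname{dist}(p_n,A)\le2^{-n-1}\ \ \forall A\in\mathcal A_{n-1},\qquad \mathcal A_n:=\{A\cap(p_n+2^{-n}\mathbb B)\mid A\in\mathcal A_{n-1}\}.$$
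Then $\|p_{n+1}-p_n\|\le2^{1-n}$, and the limit of $\{p_n\}$ lies in $\bigcap\mathcal A_0$, a contradiction.

⋄ *An almost triangular system.* After scaling, fix a free family $\mathcal A$ with $\theta(\mathcal A)=1$, attained at $Z_0$. For every separable closed subspace $Z\supset Z_0$, we have $\max_{A\in\mathcal A}\operatorname{dist}(Z,A)=1$.

We proceed by recursion on $\alpha<\omega_1$. Let $Z_\alpha$ be the closed span of $Z_0$ and all points $x_{\beta,n}$ with $\beta<\alpha$. Choose $A_\alpha\in\mathcal A$, contained in all earlier $A_\beta$, with $\operatorname{dist}(Z_\alpha,A_\alpha)=1$. Separating $A_\alpha$ from $Z_\alpha+\operatorname{int}\mathbb B$, we obtain $g_\alpha\in\mathbb Y^*$ of norm one with $g_\alpha=0$ on $Z_\alpha$ and $g_\alpha\ge1$ on $A_\alpha$. Since $\operatorname{dist}(Z_0,A_\alpha)\le1$, for every $n\ge1$ there is $x_{\alpha,n}\in A_\alpha+Z_0$ with $\|x_{\alpha,n}\|\le1+1/n$. Thus,
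$$g_\alpha(x_{\beta,n})=0\ \text{ if }\beta<\alpha,\qquad 1\le g_\alpha(x_{\beta,n})\le1+\frac1n\ \text{ if }\beta\ge\alpha. \tag{8}$$

⋄ *The cone and the set.* For $1\le\alpha<\omega_1$, put $h_\alpha:=g_0-g_\alpha$. Define
$$\mathcal C:=\{z\mid h_\alpha(z)\ge0\ \ \forall\alpha\ge1\},\qquad e:=x_{0,1},\qquad d_{\beta,n}:=x_{\beta,n}+\frac en,$$
and let $D$ be the set of all $d_{\beta,n}$. We have $\|e\|\le2$ and $1\le h_\alpha(e)\le2$. By (8),
$$1-\chi_\beta(\alpha)\le h_\alpha(d_{\beta,n})\le1-\chi_\beta(\alpha)+\frac3n. \tag{9}$$
If $\gamma\ge\beta$ and $k\ge1$, then (9) gives
$$d_{\beta,n}-d_{\gamma,k}+\frac3k\,e\in\mathcal C, \tag{10}$$
and hence $\rho(d_{\gamma,k},d_{\beta,n})\le6/k$. So $D$ is countably $\mathcal C$-precompact. On the other hand, $h_\gamma/2\in P$. For $\gamma>\beta$, (1) and (9) give
$$\rho(d_{\beta,n},d_{\gamma,6})\ge\tfrac12\,h_\gamma(d_{\beta,n}-d_{\gamma,6})\ge\tfrac14 .$$
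Therefore $D$ is not $\mathcal C$-precompact. □

**Remark 3** (a) The shrinking-ball argument in the second step follows Pol (1980). The system (8) is modelled on the characterization of nonreflexivity by James (1964).

(b) The counterexample can be expressed through the ideally approximate solutions of (Danh 2025, Definition 7). By (10), for every $\varepsilon>0$ and every countable $A\subset D$, some $d\in D$ satisfies
$$0\in y-d+\varepsilon(\mathbb B\cap\mathcal C)-\mathcal C\quad\forall y\in A.$$
For $\varepsilon<1/4$, no $d\in D$ satisfies this for all $y\in D$.

(c) The cone constructed above is solid, but it need not be pointed. We do not know whether pointed cones alone characterize property (C) in Theorem 4.

We now return to pointed cones.

**Corollary 2** *Assume that $\mathbb Y$ is a Banach space with property* (C)*, for instance a reflexive space. Then, every closed convex pointed cone in $\mathbb Y$ is sequentially determined.*

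*Proof* Otherwise, take $J$ from Theorem 2. The decreasing family $\{-J\chi_\xi\}$ is countably $\mathcal C$-precompact. It is not $\mathcal C$-precompact, because for $\zeta<\xi$,
$$\rho(-J\chi_\zeta,-J\chi_\xi)=\|J(\chi_\xi-\chi_\zeta)\|_{\mathcal C}\ge\delta .$$
This contradicts Theorem 4. □

## 5 Application to set optimization problems

Let $\Omega$ and $\Lambda$ be nonempty subsets of normed spaces, and let $K:\Lambda\rightrightarrows\Omega$ and $Q:\Omega\times\Lambda\rightrightarrows\mathbb Y$ have nonempty values. For $\lambda\in\Lambda$, we consider the problem
$$\text{(SOP)}\qquad\min\ Q(x,\lambda)\quad\text{subject to}\quad x\in K(\lambda)$$
under the vector criterion. Put $G(\lambda):=\bigcup_{x\in K(\lambda)}Q(x,\lambda)$. The sets of efficient values and efficient solutions are
$$\operatorname{Val}(\lambda):=\operatorname{Min}G(\lambda),\qquad \operatorname{Eff}(\lambda):=\{x\in K(\lambda)\mid Q(x,\lambda)\cap\operatorname{Val}(\lambda)\ne\emptyset\}.$$

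**Definition 7** The problem (SOP) is called *admissible* if

(i) $K$ is continuous with compact values on $\Lambda$;

(ii) $Q$ is $\mathcal C$-continuous with $\mathcal C$-sequentially compact values on $K(\Lambda)\times\Lambda$.

These conditions are part of the hypotheses of (Danh 2025, Corollary 1). No convexity is required here.

**Theorem 5** *Assume that $\mathbb Y$ is a Banach space. Then, the following statements are equivalent:*

(a) *$\mathcal C$ is normal, and $(\mathbb Y,\mathcal C)$ contains no order copy of $C_0[0,\omega_1)$;*

(b) *for every admissible problem, $\operatorname{Val}$ has nonempty values and is lsc on $\Lambda$;*

(c) *for every admissible problem such that $\operatorname{Val}$ has nonempty values, $\operatorname{Val}$ is lsc on $\Lambda$.*

*Under these conditions, the map $\operatorname{Eff}$ of an admissible problem is lsc at every $\lambda_0$ at which each efficient value is attained at only one feasible point.*

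*Proof* ⋄ (a)$\Rightarrow$(b). Let $\lambda_n\to\lambda_0$, $x_n\in K(\lambda_n)$ and $z_n\in Q(x_n,\lambda_n)$. Since $K$ is usc with compact values, Lemma 2(a) gives a subsequence and points $x'\in K(\lambda_0)$, $z\in Q(x',\lambda_0)$ with
$$x_{n_k}\to x',\qquad\rho(z,z_{n_k})\to0. \tag{11}$$
Taking $\{\lambda_n\}$ constant shows that every $G(\lambda)$ is $\mathcal C$-sequentially compact. By Theorems 3 and 1, it has the domination property. In particular, $\operatorname{Val}(\lambda)\ne\emptyset$.

Let $\lambda_n\to\lambda_0$, $x\in K(\lambda_0)$ and $m\in Q(x,\lambda_0)\cap\operatorname{Val}(\lambda_0)$. The lower semicontinuity of $K$ and Lemma 2(b) give $y_n\in G(\lambda_n)$ with $\rho(y_n,m)\to0$. Choose $m_n\in\operatorname{Val}(\lambda_n)$ with $m_n\le y_n$, and $x_n\in K(\lambda_n)$ with $m_n\in Q(x_n,\lambda_n)$. Then $\rho(m_n,m)\to0$.

Every subsequence has a further subsequence satisfying (11) with $z_n=m_n$. The triangle inequality then gives $z\le m$, and so $z=m$. Hence $\|m_n-m\|_{\mathcal C}\to0$, and $m_n\to m$ by normality. Thus $\operatorname{Val}$ is lsc at $\lambda_0$.

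If $m$ is attained only at $x$, then also $x'=x$ in (11), and so $x_n\to x$. Since $x_n\in\operatorname{Eff}(\lambda_n)$, this proves the last assertion.

⋄ (b)$\Rightarrow$(c) is trivial.

⋄ (c)$\Rightarrow$(a). Take $\Lambda=\{0\}\cup\{1/n\mid n\ge1\}$ and $K(\lambda)=\Omega=\{0\}$.

If $\mathcal C$ is not normal, there are $0\le u_n\le v_n$ with $\|u_n\|=1$ and $v_n\to0$. Put $Q(0,0):=\{0\}$ and $Q(0,1/n):=\{u_n\}$. Since $u_n\in\mathcal C\cap(v_n-\mathcal C)$, the problem is admissible. However, $\operatorname{Val}=Q(0,\cdot)$ is not lsc at $0$.

If $J$ is an embedding as in Definition 4, put $w:=J(\chi_1-3\chi_0)$ and
$$Q(0,\lambda):=\{w\}\cup\{-\lambda J\chi_\xi\mid\xi<\omega_1\}.$$
These sets are $\mathcal C$-sequentially compact. Since $\{J\chi_\xi\}$ is bounded, $Q$ is even continuous in the usual sense. The function $\chi_1-3\chi_0$ takes the values $-2$ and $1$, so $w$ is not comparable with any $-\lambda J\chi_\xi$. Therefore $\operatorname{Val}(0)=\{0,w\}$ and $\operatorname{Val}(1/n)=\{w\}$. Again, $\operatorname{Val}$ has nonempty values and is not lsc at $0$. □

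**Remark 4** The passage from the domination property to lower semicontinuity follows the classical pattern of Tanino and Sawaragi (1980) and Penot and Sterna-Karwat (1986). The new points are that domination follows from the sequential hypothesis, and that condition (a) is necessary. By Corollary 2 and Example 2(a), condition (a) reduces to normality in reflexive spaces, in $L^1(\mu)$ and in $\ell_\infty$. The stability results of Han (2026), by comparison, concern weakly efficient points and solid cones.

Finally, let $F:\Omega\times\Omega\times\Lambda\rightrightarrows\mathbb Y$ have nonempty values. Following Danh (2025), the $\varepsilon$-solutions of the associated set-valued equilibrium problem are the points $x\in K(\lambda)$ such that
$$0\in F(x,y,\lambda)+\varepsilon(\mathbb B\cap\mathcal C)-\mathcal C\quad\forall y\in K(\lambda). \tag{12}$$
Let $\widehat F(x,y,\lambda)$ be the set of efficient points of $F(x,y,\lambda)$ with respect to $-\mathcal C$, and put $\Delta:=K(\Lambda)\times K(\Lambda)\times\Lambda$.

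**Corollary 3** *Assume that*

(i) *$\mathbb Y$ is a Banach space and condition* (a) *of Theorem 5 holds;*

(ii) *$F$ is $(-\mathcal C)$-continuous with $(-\mathcal C)$-sequentially compact values on $\Delta$.*

*Then, on $\Delta$, the values of $F$ are $(-\mathcal C)$-compact, and $\widehat F$ is lsc with nonempty Polish values. The maps $F$ and $\widehat F$ have the same $\varepsilon$-solutions for every $\varepsilon\ge0$. If $\Delta$ is separable, then $\widehat F(\Delta)$ lies in a separable subspace of $\mathbb Y$.*

*Proof* The cone $-\mathcal C$ also satisfies (i), as one sees by replacing $J$ with $-J$ in Definition 4. The first assertions follow from Theorems 1 and 3, and from Theorem 5 with parameter set $\Delta$ and a one-point feasible set.

The domination property gives $F-\mathcal C=\widehat F-\mathcal C$ on $\Delta$, so (12) is unchanged when $F$ is replaced by $\widehat F$. If $\Delta_0$ is countable and dense in $\Delta$, lower semicontinuity gives $\widehat F(\Delta)\subset\operatorname{cl}\widehat F(\Delta_0)$. The latter set is separable by Theorem 1. □
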